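\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of Adaptive Synchronization for Bounded Solutions of Diffusively Coupled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shafi and Arcak proved that bounded solutions of a diffusively coupled network on a connected undirected graph synchronize in output when each link weight grows in proportion to the squared output difference across the link. They assumed a matching condition $PB=C^T$ and a matrix inequality for the Jacobian of the node dynamics on a convex set. We give a short proof that treats the node dynamics as a bounded disturbance and rests on one scalar linear differential inequality. It keeps the matching condition and the boundedness of the node states, and shows that the Jacobian inequality and the convex set can be dropped. The same argument proves their theorem on bounded classical solutions of reaction-diffusion PDEs, under an integrability condition on the data that is implicit in the original proof.
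\end{abstract}

\section{Introduction}

Diffusively coupled systems often synchronize once the coupling is strong enough, but the required strength depends on the node dynamics and on the whole network. Adaptation avoids computing it: each link raises its own weight for as long as its endpoints disagree. Laws of this type were analyzed in \cite{delellis,yu}. In \cite{shafi}, Shafi and Arcak proved output synchronization for such a law with partial-state coupling, and gave an analogue for reaction-diffusion PDEs.

The proof in \cite{shafi} adds the squared distance of the weights from a large constant $k^*$ to a quadratic measure of state disagreement. It estimates the node dynamics with a Jacobian inequality and the Mean Value Theorem, chooses $k^*$ from the Laplacian spectrum, deduces that the output disagreement is square integrable, and finishes with Barbalat's Lemma. The closest later proofs that we know have the same design. In \cite[Theorem~2]{kim}, Kim and De Persis use an incremental storage function in place of the Jacobian inequality, and in \cite{lu}, Lu, Liu and Chen use a QUAD condition. Each needs a structural hypothesis that compares the vector field at two different states.

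In this note we make no such comparison. Along a bounded solution the vector field is bounded, and this is all we use about it. The key observation is that, for \emph{every} threshold $K$, a link can accumulate only a finite amount of squared error while its weight is below $K$, because that error is what raises the weight. Up to an integrable remainder, the network therefore dissipates disagreement as if all weights were at least $K$. The asymptotic squared disagreement is then $O(1/K)$ for every $K$, so it is zero. The Jacobian estimate, the convexity, the joint Lyapunov function for states and weights, and Barbalat's Lemma all disappear. We never have to decide whether the weights stay bounded, and under our weaker hypotheses they need not.

Several ingredients come from high-gain adaptive control. The law $\dot k=|y|^2$ is that of Byrnes and Willems \cite{byrnes}, and using the gain as a variable of integration is customary in that subject. So is the idea of overriding a bounded disturbance with a growing gain; see \cite{ilchmann} for adaptive disturbance rejection, and \cite{lee} for high-gain synchronization of heterogeneous networks with a different coupling law. The quantity $(K-k)_+^2/2\gamma$ that appears below is a one-sided version of the usual Lyapunov term for the weights. Our contribution is to apply it link by link with an arbitrary threshold, which gives the theorems of \cite{shafi} with less work and fewer hypotheses.

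\section{Compartmental ODEs}

Consider $N$ systems placed at the nodes of a connected undirected graph $\mathcal G$:
\begin{equation}\label{sys}
\dot x_i=f(x_i)+B\sum_{j=1}^N k_{ij}\,(y_j-y_i),\qquad y_i=Cx_i,\qquad i=1,\dots,N.
\end{equation}
Here $f:\mathbb R^n\to\mathbb R^n$ is continuous, $B\in\mathbb R^{n\times p}$ and $C\in\mathbb R^{p\times n}$. Each link $\{i,j\}$ carries one weight $k_{ij}=k_{ji}$, which starts from any real value and obeys
\begin{equation}\label{update}
\dot k_{ij}=\gamma_{ij}\,|y_i-y_j|^2,\qquad \gamma_{ij}=\gamma_{ji}>0.
\end{equation}
All other $k_{ij}$ are zero. We write $|\cdot|$ for the Euclidean norm, $s_+=\max\{s,0\}$, and $\tilde y_i=y_i-\frac1N\sum_j y_j$. The symbol $\sum_{\{i,j\}}$ denotes a sum over links, each counted once.

\begin{assumption}\label{match}
$PB=C^T$ for some matrix $P=P^T>0$.
\end{assumption}

Under this assumption $CB=CP^{-1}C^T$ is symmetric positive semidefinite and has the same range as $C$. Let $R$ be its pseudoinverse, so that $R=(CB)^{-1}$ when $C$ has full row rank. Then $R$ is symmetric and positive definite on the range of $C$, and
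\begin{equation}\label{R}
v^TRCB=v^T\qquad\text{for all $v$ in the range of $C$.}
\end{equation}

\begin{theorem}\label{ode}
Let Assumption \ref{match} hold. For every solution of \eqref{sys}--\eqref{update} on $[0,\infty)$ whose node states $x_i(t)$ are bounded, $\tilde y_i(t)\to0$ as $t\to\infty$ for $i=1,\dots,N$.
\end{theorem}

This contains \cite[Theorem~1]{shafi}, which assumes in addition that $f$ is continuously differentiable, that the states remain in a convex set $\mathcal X$, and that the Jacobian $J=\partial f/\partial x$ satisfies, for some $\theta>0$,
\begin{equation}\label{jac}
PJ(x)+J(x)^TP\le\theta\, C^TC\qquad\text{for all }x\in\mathcal X.
\end{equation}

\noindent{\bf Proof of Theorem \ref{ode}:}
Let $W=\frac12\sum_i\tilde y_i^TR\tilde y_i$. Each $\tilde y_i$ lies in the range of $C$, so it suffices to show that $W\to0$. Using $\sum_i\tilde y_i=0$, then \eqref{R}, and collecting the two terms contributed by each link, we obtain
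\begin{equation}\label{energy}
\dot W=\sum_i\tilde y_i^TR\dot y_i=\sum_i\tilde y_i^TRCf(x_i)-\sum_{\{i,j\}}k_{ij}|y_i-y_j|^2 .
\end{equation}
The states are bounded, so the sum containing $f$ is at most a constant $a\ge0$. Since $\mathcal G$ is connected, every output difference, and hence every $\tilde y_\ell$, has norm at most $\sum_{\{i,j\}}|y_i-y_j|$. Thus $\sum_{\{i,j\}}|y_i-y_j|^2\ge\lambda W$ for a constant $\lambda>0$.

Fix any $K>0$. Substituting $k_{ij}\ge K-(K-k_{ij})_+$ in \eqref{energy} gives
\begin{equation}\label{key}
\dot W\le a-K\lambda W+g,\qquad g:=\sum_{\{i,j\}}(K-k_{ij})_+\,|y_i-y_j|^2\ \ge 0.
\end{equation}
The function $g$ is integrable, because by \eqref{update}
\begin{equation}\label{budget}
\int_0^\infty (K-k_{ij})_+\,|y_i-y_j|^2\,dt
=\frac1{\gamma_{ij}}\int_0^\infty(K-k_{ij})_+\,\dot k_{ij}\,dt
\le\frac{(K-k_{ij}(0))_+^2}{2\gamma_{ij}} .
\end{equation}
Integrating the linear inequality \eqref{key} from $s$ to $t\ge s$ yields
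\begin{equation}\label{final}
W(t)\le e^{-K\lambda(t-s)}\,W(s)+\frac{a}{K\lambda}+\int_s^\infty g(\tau)\,d\tau .
\end{equation}
Letting $t\to\infty$ and then $s\to\infty$, we find $\limsup_{t\to\infty}W(t)\le a/(K\lambda)$. Since $K$ is arbitrary, and $a$ and $\lambda$ do not depend on it, $W(t)\to0$. \hfill$\Box$

\begin{remark}
The proof also covers the multichannel extension in \cite[Remark~1]{shafi}. There, channel $q$ has its own matrices $B^{(q)},C^{(q)}$, its own connected graph, and its own weights updated as in \eqref{update}, and $PB^{(q)}=\omega^{(q)}C^{(q)T}$ with $\omega^{(q)}>0$. Divide $B^{(q)}$ by $\omega^{(q)}$, and multiply the weights and adaptation gains of that channel by $\omega^{(q)}$. The dynamics are unchanged, and the stacked matrices $B$ and $C$ now satisfy Assumption \ref{match}. The proof applies with every sum over links taken over all channels.
\end{remark}

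\begin{remark}
The node dynamics enter only through the constant $a$. Theorem \ref{ode} therefore remains true when $f(x_i)$ is replaced by node-dependent continuous fields $f_i(t,x_i)$ that are bounded along the solution.

Inequality \eqref{jac} is still useful for other purposes. With it, the Lyapunov function of \cite{shafi} also bounds the weights and the state differences, which helps to verify that solutions are bounded \cite[Remark~2]{shafi}. These by-products are not part of the synchronization theorem, and our proof does not supply them. The following example shows that the weights can diverge without \eqref{jac}.
\end{remark}

\begin{example}
Take two nodes joined by one link, with $x_i=(y_i,w_i)$, $f(y,w)=(w-y,\,0)$, $B=C^T=[1\ \ 0]^T$, $\gamma_{12}=1$ and $k_{12}(0)=0$. Assumption \ref{match} holds with $P=I$. The $w_i$ are constant, and we suppose $d=w_1-w_2\ne0$. The variables $\sigma=y_1+y_2$ and $z=y_1-y_2$ satisfy
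\[
\dot\sigma=w_1+w_2-\sigma,\qquad \dot z=d-(1+2k_{12})z,\qquad \dot k_{12}=z^2 .
\]
Since $k_{12}\ge0$, both $\sigma$ and $z$ are bounded, and the solution exists for all $t\ge0$. Theorem \ref{ode} gives $z\to0$. If $k_{12}$ were bounded, we would have $\dot z\to d\neq0$, which is impossible. Thus the outputs synchronize while $k_{12}\to\infty$.
\end{example}

\section{Reaction-Diffusion PDEs}

We now replace the graph with a bounded connected open set $\Omega\subset\mathbb R^r$ with smooth boundary and unit normal $\hat n$. Let $B_\ell$ be the columns of $B$ and $y_\ell$ the entries of $y$, and put $|\nabla y|^2=\sum_{\ell=1}^p|\nabla y_\ell|^2$. The state $x(t,\xi)\in\mathbb R^n$ and the diffusion coefficient $k(t,\xi)\in\mathbb R$ evolve by
\begin{align}
\frac{\partial x}{\partial t}&=f(x)+\sum_{\ell=1}^pB_\ell\,\nabla\cdot(k\nabla y_\ell),\qquad y=Cx,\label{pde}\\
\frac{\partial k}{\partial t}&=\gamma(\xi)\,|\nabla y|^2,\label{pdeupdate}
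\end{align}
where $\gamma>0$ is measurable and each entry of $x$ has zero normal derivative on $\partial\Omega$. By a classical solution we mean one for which $x$, $k$ and the derivatives involved in \eqref{pde}--\eqref{pdeupdate} are continuous on $[0,\infty)\times\overline\Omega$. Let $\tilde y=y-|\Omega|^{-1}\int_\Omega y\,d\xi$.

We assume that, for some constant $c>0$,
\begin{equation}\label{data}
\int_\Omega\frac{(c-k(0,\xi))_+^2}{\gamma(\xi)}\,d\xi<\infty .
\end{equation}
This holds whenever $1/\gamma$ is integrable, and it holds for every $\gamma$ if $k(0,\cdot)>0$ on $\overline\Omega$. The condition is not stated in \cite{shafi}, but it is implicit there: the Lyapunov functional contains $\int_\Omega(k-k^*)^2/\gamma\,d\xi$ with $k^*>0$, and its finiteness at $t=0$ gives \eqref{data} with $c=k^*$.

\begin{theorem}\label{pdethm}
Let Assumption \ref{match} and \eqref{data} hold. Every classical solution of \eqref{pde}--\eqref{pdeupdate} with Neumann boundary conditions and bounded $x$ satisfies
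\[
\lim_{t\to\infty}\int_\Omega|\tilde y(t,\xi)|^2\,d\xi=0 .
\]
\end{theorem}

This is the conclusion of \cite[Theorem~2]{shafi}, again without \eqref{jac} or the set $\mathcal X$. When $1/\gamma$ is integrable, the proof of Theorem \ref{ode} carries over with integrals in place of sums and the usual Poincar\'e inequality in place of connectedness of $\mathcal G$. To cover all of \eqref{data}, we let the threshold depend on $\xi$. We use the $L^1$ Poincar\'e inequality \cite[Section~5.8.1]{evans}: there is a constant $c_\Omega$ such that $\int_\Omega|u|\,d\xi\le c_\Omega\int_\Omega|\nabla u|\,d\xi$ for all $u\in W^{1,1}(\Omega)$ with zero mean.

\medskip
\noindent{\bf Proof of Theorem \ref{pdethm}:}
Let $W=\frac12\int_\Omega\tilde y^TR\tilde y\,d\xi$; as before, it suffices to show that $W\to0$. Using $\int_\Omega\tilde y\,d\xi=0$ and \eqref{R}, and integrating by parts with $\nabla y_\ell\cdot\hat n=0$, we get
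\begin{equation}\label{pdeenergy}
\dot W=\int_\Omega\tilde y^TRCf(x)\,d\xi-\int_\Omega k|\nabla y|^2\,d\xi\le a-\int_\Omega k|\nabla y|^2\,d\xi
\end{equation}
for a constant $a\ge0$. Since $\tilde y$ is bounded, the Poincar\'e inequality gives $W\le b\int_\Omega|\nabla y|\,d\xi$ for a constant $b$.

Fix any $L>0$ and set $K(\xi)=c+m\sqrt{\gamma(\xi)}$. By dominated convergence, we can take $m>0$ so large that $L^2b^2\int_\Omega K^{-1}d\xi\le4$. The pointwise inequality $Lb|\nabla y|\le L^2b^2/(4K)+K|\nabla y|^2$ then gives
\[
LW\le1+\int_\Omega K|\nabla y|^2\,d\xi\le1+\int_\Omega k|\nabla y|^2\,d\xi+g,
\qquad g:=\int_\Omega(K-k)_+|\nabla y|^2\,d\xi .
\]
Adding this to \eqref{pdeenergy}, we obtain $\dot W\le a+1-LW+g$. Tonelli's theorem and the computation \eqref{budget} at each $\xi$ show that
\[
\int_0^\infty g\,dt\le\int_\Omega\frac{(K(\xi)-k(0,\xi))_+^2}{2\gamma(\xi)}\,d\xi
\le\int_\Omega\frac{(c-k(0,\xi))_+^2}{\gamma(\xi)}\,d\xi+m^2|\Omega|<\infty .
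\]
As in \eqref{final}, it follows that $\limsup_{t\to\infty}W(t)\le(a+1)/L$. Since $L$ is arbitrary, $W(t)\to0$. \hfill$\Box$

\end{document}
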